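\documentclass[12pt, letterpaper]{article}

\usepackage{amsmath,amsfonts,amsthm}
\usepackage{cite}

\newcommand{\C}{\mathcal{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ex}{ex}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\title{Griesmer-Like Bounds on MLDR Codes Over $\Z_{p^t}$, $p\ge5$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $p\ge5$ be prime, and let $\Phi(n,K,p^t)$ be the largest minimum Lee distance of a linear code of length $n$ and rank $K$ over $\Z_{p^t}$. We show that the gap between $\Phi$ and the Plotkin bound is at least an absolute constant times a sum of $K$ such gaps in rank one. A companion inequality contains the Griesmer bound, and with it Alderson's general Singleton-like bound. For long codes the estimate has the right order on average. Over any $(p^K-1)/2$ consecutive and sufficiently large lengths, the mean gap and the largest gap are both within absolute constant factors of $Kp^{t-1}G_p$, where $G_p$ depends only on $p$ and lies between $p(\log p)^{1/4-o(1)}$ and $O(p(\log p)^3)$. The bounds of Alderson and Griesmer never certify a gap above $Kp^{t-1}(p+1)/4$, so for $K\ge2$ and $p\to\infty$ the new bound is stronger at almost all lengths.
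\end{abstract}

\section{Introduction}

Codes in the Lee metric \cite{Lee} are designed for channels on which a symbol is most likely to be confused with a nearby symbol. A linear code over $\Z_{p^t}$ whose minimum Lee distance is as large as its length $n$ and rank $K$ allow is called an MLDR code, and that distance is written $\Phi(n,K,p^t)$.

The basic upper bound is the Plotkin bound of Wyner and Graham \cite{WG}. Singleton-like bounds were given by Chiang and Wolf \cite{CW}, Alderson and Huntemann \cite{AH}, Byrne and Weger \cite{BW}, and Bariffi and Weger \cite{BaW}. Alderson \cite{Ald} sharpened those that depend only on $n$, $K$ and $p^t$, and asked how tight his bounds are when $p>3$. In the Hamming metric the corresponding question is settled for long codes, since the Griesmer bound \cite{Gri,SS} is attained once the distance is large enough \cite{BM,Hill}. The Lee metric is harder even in rank one, where the Plotkin bound is attained only at lengths divisible by $(p-1)/2$ \cite{Wood}.

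In this work we show, for $p\ge5$, that the loss suffered in rank one is suffered again, up to an absolute constant factor, at each of the $K$ terms of the Griesmer sum. The resulting bounds (Theorem \ref{thm: main}) hold at every length. A construction shows that for long codes they give the true order of the mean gap and of the largest gap between $\Phi$ and the Plotkin bound, uniformly in $K$, $p$ and $t$. The absolute constant is small, so the gain appears for large $p$ or large $K$ and not in tables of small parameters.

\section{Preliminaries}

Throughout, $p\ge5$ is prime and logarithms are natural. The symbols $c,c_0,c_1,C,C_1$, and the constants implied by $O(\cdot)$, are positive and absolute. The positive constants $c_\gamma$ and $C_\gamma$ depend only on $\gamma$. We write $[z]=\lfloor z+\frac12\rfloor$.

\subsection{Linear Codes Over $\Z_{p^t}$ and Lee Weight}

A linear code of length $n$ over $\Z_q$, $q=p^t$, is a submodule $\C$ of $\Z_q^n$. Its rank is the least number of words that generate it. As in \cite{Ald}, we use $K$ for rank, and $k$ for dimension when $t=1$. The support $\supp\C$ is the set of coordinates on which $\C$ is not identically zero.

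The Lee weight of $u\in\{0,\dots,q-1\}$ is $w_L(u)=\min\{u,q-u\}$, and the Lee weight of a word is the sum of the weights of its entries. The least Lee weight of a nonzero word of $\C$ is $d_L(\C)$. For $n\ge K\ge1$, $\Phi(n,K,q)$ is the maximum of $d_L(\C)$ over codes of length $n$ and rank $K$. Put
\[
h=\frac{p-1}{2},\quad \mu=\frac{p+1}{4},\quad \nu=\frac{p-1}{p}\,\mu,\quad
\theta_k=\frac{p^k-1}{p-1},\quad N_k=h\theta_k=\frac{p^k-1}{2}.
\]
The mean Lee weight is $\mu$ on $\Z_p\setminus\{0\}$ and $\nu$ on $\Z_p$. In particular, the words of a linear code $\C$ over $\Z_p$ have mean Lee weight $\nu\,|\supp\C|$.

\subsection{Some Established Bounds on $\Phi(n,K,p^t)$}

By \cite[Lemma 24]{Ald}, $\Phi(n,K,p^t)\le p^{t-1}\Phi(n,K,p)$. The Plotkin bound over $\Z_p$ therefore takes the following form.

\begin{theorem}[\cite{WG}]\label{thm: Plotkin}
$\Phi(n,K,p^t)\le p^{t-1}P(n,K)$, where $P(n,K)=\mu np^{K-1}/\theta_K$.
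\end{theorem}

The closest earlier work is the main theorem of \cite{Ald}.

\begin{theorem}[{\cite[Theorem 27]{Ald}}]\label{thm: Alderson}
Let $n\ge K\ge2$. Then $\Phi(K,K,p^t)=p^{t-1}$, and
\begin{equation}\tag{A}\label{eq: A}
\Phi(n,K,p^t)\le p^{t-1}\left\lfloor\mu\left(n-K+1-\left\lfloor\frac{n-K+1}{p+1}\right\rfloor\right)\right\rfloor.
\end{equation}
If $n>\max\{K,p\}+1$, then
\begin{equation}\tag{B}\label{eq: B}
\Phi(n,K,p^t)\le p^{t-1}\lfloor\mu(n-K)\rfloor.
\end{equation}
If $K+1\le n\le p+1$, then
\begin{equation}\tag{C}\label{eq: C}
\Phi(n,K,p^t)\le p^{t-1}\lfloor\nu(n-K+1)+1\rfloor.
\end{equation}
\end{theorem}

Over $\Z_p$ the minimum Lee distance is at most $\mu$ times the minimum Hamming distance \cite[Corollary 14]{Ald}. The classical Griesmer bound thus has an immediate consequence, which we also count as established.

\begin{corollary}[\cite{Gri,SS}]\label{cor: Griesmer}
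Let $d_G$ be the largest integer with $\sum_{i=0}^{K-1}\lceil d_G/p^i\rceil\le n$. Then $\Phi(n,K,p^t)\le p^{t-1}\lfloor\mu d_G\rfloor$.
\end{corollary}

This implies (\ref{eq: A}). Indeed, for $K\ge2$ the number $s=n-K+1-d_G$ is at least $\lceil d_G/p\rceil-1$. Hence $n-K+1<(p+1)(s+1)$, that is, $s\ge\lfloor(n-K+1)/(p+1)\rfloor$.

\subsection{Analytic Tools}

Let $\omega=e^{2\pi i/p}$. The algebra norm of $f:\Z_p\to\R$ is
\[
\|f\|_A=\frac1p\sum_{u\in\Z_p}\Big|\sum_{x\in\Z_p}f(x)\omega^{ux}\Big|,
\]
and it is at least $\max|f|$. We use the case $\Z_p$ of Sanders' quantitative idempotent theorem.

\begin{theorem}[{\cite[Theorem 1.1]{San}}]\label{thm: Sanders}
Let $0<\gamma<1/4$ and $M\ge1$. Every $f:\Z_p\to\Z$ with $\|f\|_A\le M$ is an integer combination of indicator functions of cosets of subgroups of $\Z_p$, in which the absolute values of the coefficients sum to at most $\exp(C_\gamma M^{1/\gamma})$.
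\end{theorem}

We also use the sum theorem on the circle (see \cite{Kne}): if two nonempty closed subsets of a circle group have normalized measures $\alpha$ and $\beta$, then their sumset has measure at least $\min\{1,\alpha+\beta\}$. Finally, we record the Fourier expansion of the Lee weight. Its transform is put to a related use in \cite{Dys}.

\begin{lemma}\label{lem: Fourier}
On $\Z_p$ we have $w_L(u)=\nu-\sum_{j\ne0}\kappa_j\omega^{ju}$, where $\kappa_j=\kappa_{-j}\ge0$, $\sum_{j\ne0}\kappa_j=\nu$, and $4\kappa_1-\nu\ge p/7$.
\end{lemma}

\begin{proof}
The second difference of $w_L$ is $2$ at $0$, is $-1$ at $\pm h$, and vanishes elsewhere. Taking Fourier transforms gives
\[
\kappa_j=\frac{\sin^2(\pi jh/p)}{p\sin^2(\pi j/p)}.
\]
Putting $u=0$ gives the value of the sum. Also $\kappa_1=1/(4p\sin^2(\pi/2p))\ge p/\pi^2$ and $\nu<p/4$, while $4/\pi^2-1/4>1/7$.
\end{proof}

\section{New Bounds}

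Define the \emph{Plotkin defect}
\[
\Delta(n,k)=P(n,k)-\Phi(n,k,p)\ge0.
\]
We first study it in dimension one, then in any dimension, and then pass to $\Z_{p^t}$.

\subsection{Bounds for Codes of Dimension One}

For integers $m\ge0$ put
\[
\delta(m)=\mu m-\Phi(m,1,p),
\]
with the convention $\Phi(0,1,p)=0$. Extend $\delta$ to all real $z\ge0$ by linear interpolation. Since $\delta\ge0$, we have $\delta(z)\ge\frac12\delta([z])$.

Concatenating generators shows that $\delta(m+m')\le\delta(m)+\delta(m')$ for integers $m,m'\ge0$, and the generator $(1,2,\dots,h)$ shows that $\delta(h)=0$. Adding or deleting a coordinate gives $0\le\Phi(m+1,1,p)-\Phi(m,1,p)\le h<2\mu$. Hence
\begin{equation}\label{eq: Lipschitz}
|\delta(z)-\delta(z')|\le\mu|z-z'|\qquad(z,z'\ge0).
\end{equation}

For an integer $m\ge0$, the sequence $\delta(m),\delta(m+h),\delta(m+2h),\dots$ is nonincreasing, nonnegative, and lies in $\frac12\Z$. It is therefore eventually constant, with value $\delta^*(m)$, say. The function $\delta^*$ is subadditive on $\Z_h$, and $\delta(m)\ge\delta^*(m)$, with equality for all large $m$. Our key parameter is
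\[
G_p=\max_{m\in\Z_h}\delta^*(m)=\limsup_{m\to\infty}\big(\mu m-\Phi(m,1,p)\big).
\]

\begin{lemma}\label{lem: rank one lower}
Let $0<\gamma<1/4$. If the integer $m\ge0$ is at distance $\rho$ from the nearest multiple of $h$, then
\[
\delta(m)\ge c_\gamma\,p\,(\log(1+\rho))^\gamma.
\]
\end{lemma}

\begin{proof}
Assume $\rho\ge1$, and let $v\in\Z_p^m$ generate an MLDR code. We may suppose that no entry of $v$ is zero. Put $\alpha=m/h$, $f(0)=0$, and $f(x)=|\{i:v_i=\pm x\}|-\alpha$ for $x\ne0$. Then $f$ is even and has sum zero. With $B(u)=\sum_xf(x)\omega^{ux}$, Lemma \ref{lem: Fourier} gives, for $u\ne0$,
\[
w_L(uv)-\mu m=\frac12\sum_xf(x)w_L(ux)=-\frac12\sum_{j\ne0}\kappa_jB(ju).
\]
Sum the absolute values over $u\ne0$. The left side has mean zero and is at least $-\delta(m)$, so the total is at most $2p\,\delta(m)$. Separating the terms $j=\pm1$ on the right shows that the total is at least $\frac12(4\kappa_1-\nu)\sum_u|B(u)|$. Therefore
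\[
\eta:=\|f\|_A\le28\,\delta(m)/p.
\]

As $\alpha$ is not an integer, $f$ takes two values that differ by at least $1$, so $\eta\ge\frac12$. Obtain $f_1$ from $f$ by adding $\alpha-[\alpha]$ at every $x\ne0$. Then $f_1$ is integer valued, $\|f_1\|_A\le\eta+1\le3\eta$, and $\sum_xf_1(x)=\pm2\rho$, where $2\rho<p/2$. Each coset in $\Z_p$ has size $1$ or $p$. Summing the representation of $f_1$ given by Theorem \ref{thm: Sanders} and reducing modulo $p$, we find that
\[
1+\rho\le2\rho\le\exp\big(C_\gamma(3\eta)^{1/\gamma}\big).
\]
Together with the bound on $\eta$, this proves the lemma.
\end{proof}

In the other direction, Belov and Konyagin \cite{BK} showed that a nonnegative cosine polynomial of degree $n$ with positive integer coefficients can have constant term $O((\log n)^3)$. The next lemma applies this phenomenon to codes. We prove the easier version modulo $p$ that is needed here.

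\begin{lemma}\label{lem: rank one upper}
There is an integer $R=O((\log p)^3)$ such that $\delta(m)\le\mu R/2$ for all integers $m\ge Rh$.
\end{lemma}

\begin{proof}
Choose $J$ with $p/4\le2^J<p/2$, and put $A=\lceil32(J+1)\log p\rceil$. For each $0\le j\le J$ draw $A$ integers $X$ uniformly from $\{0,\dots,2^j-1\}$, all independently.

Fix $\varphi=\pi u/p$ with $1\le u\le h$. A draw at scale $j$ satisfies
\[
\E\sin((2X+1)\varphi)=\frac{\sin^2(2^j\varphi)}{2^j\sin\varphi}\ge0.
\]
For some $j\le J$ we have $\pi/4\le2^j\varphi<\pi/2$, and there this mean is at least $1/\pi$. So the sum of $\sin((2X+1)\varphi)$ over all draws has mean at least $A/\pi\ge A/4+1$. By Hoeffding's inequality, the sum is less than $1$ with probability at most $\exp(-A/(32(J+1)))\le1/p$. We may thus fix the draws so that the sum is at least $1$ for all $h$ values of $u$.

Put $R=A(J+1)+1$ and let $m\ge Rh$. Adjoin one more integer $X\in\{0,\dots,h-1\}$, chosen so that the total $T$ of all $R$ integers satisfies $m+T=sh$ for an integer $s$. For $1\le b\le h$, let $a_b$ be the number of these integers that are at least $b$. Then $\sum_ba_b=T$ and $a_b\le R\le s$. The formula for the Dirichlet kernel gives
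\[
R+2\sum_{b=1}^ha_b\cos\frac{2\pi bu}{p}=\sum_X\frac{\sin((2X+1)\varphi)}{\sin\varphi}\ge0
\]
for $1\le u\le h$. By symmetry the left side is nonnegative for all $u\ne0$.

Let $v$ have $s-a_b$ entries equal to $b$, for each $1\le b\le h$. Its length is $m$, and for $u\ne0$ Lemma \ref{lem: Fourier} gives
\[
w_L(uv)=\mu sh-\nu T+\sum_{j\ne0}\kappa_j\sum_{b=1}^ha_b\cos\frac{2\pi bju}{p}\ge\mu m-\frac{\mu R}{2}.\qedhere
\]
\end{proof}

Taking $\rho=\lfloor h/2\rfloor$ in Lemma \ref{lem: rank one lower}, and adjusting $c_\gamma$, we obtain the following.

\begin{corollary}\label{cor: Gp}
For $0<\gamma<1/4$ we have $c_\gamma\,p(\log p)^\gamma\le G_p\le Cp(\log p)^3$.
\end{corollary}

\begin{lemma}\label{lem: typical}
The mean of $\delta^*$ on $\Z_h$ is at least $G_p/2$. For $\varepsilon>0$, the proportion of $m\in\Z_h$ with $\delta^*(m)\le\varepsilon G_p$ is at most $2(\varepsilon+\mu/G_p)$.
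\end{lemma}

\begin{proof}
If $\delta^*(m_0)=G_p$, then $G_p\le\delta^*(m)+\delta^*(m_0-m)$ for all $m$. Averaging gives the first claim.

Let $B$ be the set in the second claim, and suppose that it has density $\beta>0$. Put $l=\lceil1/\beta\rceil\le2/\beta$. The closed set $B+[0,1]\subseteq\R/h\Z$ has normalized measure $\beta$, so by the sum theorem its $l$-fold sumset is the whole circle. Thus $m_0$ is a sum of $l$ elements of $B$ and an integer between $0$ and $l$. Since $\delta^*(1)\le\mu$, subadditivity gives $G_p\le l(\varepsilon G_p+\mu)$, and the claim follows.
\end{proof}

\subsection{Bounds for Linear Codes Over $\Z_p$}

One standard proof of the Griesmer bound shortens the code one dimension at a time. We allow several dimensions to be removed at once, and show that if no such shortening gains much, then the code has a set of proportional coordinates forming a good code of dimension one.

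The first step concerns weights on a projective space. A \emph{point} of a vector space is a subspace of dimension one. For a function $s$ on points, $s(W)$ denotes its sum over the points of the subspace $W$.

\begin{lemma}\label{lem: heavy}
Let $s$ be a nonnegative function on the points of a finite vector space $U$ over $\Z_p$, and let $D\ge0$. Suppose that, for every $j$, every subspace $W$ of codimension $j$ satisfies
\[
p^js(W)\ge s(U)-j^3D.
\]
Then there is a set $Z$ of points with
\[
\sum_{\ell\in Z}s(\ell)\le C_1D\qquad\text{and}\qquad\sum_{\ell\notin Z}s(\ell)^2\le\frac{(C_1D)^2}{p^2}.
\]
\end{lemma}

\begin{proof}
List the values of $s$ as $s_1\ge s_2\ge\cdots$, continuing with zeros. Put $S_b=s_1+\dots+s_b$ and $Q=\sum_bs_b^2$. Let $j_b$ be the least integer with $p^{j_b}\ge16b^2$, so that $j_b\le4+2\log_pb$.

Fix $b\ge1$ and write $j=j_b$. Let $B$ consist of the $b$ heaviest points, or of all points if there are fewer than $b$. Choose a linear map $T:U\to\Z_p^j$ uniformly at random, and let $\xi_\ell$ be the indicator of $\ell\subseteq\ker T$. These variables have mean $p^{-j}$ and are pairwise independent. Put
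\[
X=\sum_{\ell\in B}\xi_\ell,\qquad Y=\sum_{\ell\notin B}s(\ell)(p^j\xi_\ell-1).
\]
Then
\[
\E Y=\E XY=0,\qquad\E Y^2\le p^jQ,\qquad\E X(X-1)\le b^2p^{-2j}.
\]
The indicator of $X=0$ equals $1-X+(X-1)_+$, where $x_+=\max\{x,0\}$, and $(X-1)_+^2\le X(X-1)$. By the Cauchy--Schwarz inequality,
\[
\E\big(Y1_{X=0}\big)=\E\big(Y(X-1)_+\big)\le b\sqrt{Q/p^j}\le\tfrac14\sqrt Q.
\]
The kernel of $T$ has codimension at most $j$, so $p^js(\ker T)\ge s(U)-j^3D$. When $X=0$ the left side equals $s(U)-S_b+Y$, and hence $Y\ge S_b-j^3D$. The event $X=0$ has probability at least $1-bp^{-j}\ge\frac12$. It follows that
\begin{equation}\label{eq: Sb}
bs_b\le S_b\le j_b^3D+\tfrac12\sqrt Q\qquad(b\ge1).
\end{equation}

Divide by $b$ and take Euclidean norms, to get
\[
\sqrt Q\le D\Big(\sum_{b\ge1}\frac{j_b^6}{b^2}\Big)^{1/2}+\frac{\pi}{\sqrt{24}}\sqrt Q.
\]
The series is bounded independently of $p$, and $\pi/\sqrt{24}<1$. So $\sqrt Q=O(D)$, and (\ref{eq: Sb}) becomes $bs_b\le S_b=O(j_b^3D)$.

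Let $Z$ be the set $B$ for $b=p^2$. Its weight is $O(D)$, since $j_{p^2}\le8$. Grouping the remaining indices into the ranges $p^e<b\le p^{e+1}$ gives
\[
\sum_{b>p^2}s_b^2=O\Big(D^2\sum_{e\ge2}(2e+6)^6p^{-e}\Big)=O(D^2/p^2).\qedhere
\]
\end{proof}

Now fix a real number $d>0$ and put $z_i=d/(\mu p^i)$. For a linear code $W$ over $\Z_p$ whose nonzero words have Lee weight at least $d$, define the \emph{excess}
\[
\ex(W)=|\supp W|-\sum_{0\le i<\dim W}z_i.
\]
Since $\nu\sum_{i<r}z_i=d(1-p^{-r})$, we have
\begin{equation}\label{eq: excess}
\nu\ex(W)=\frac1{|W|}\sum_{a\in W\setminus\{0\}}\big(w_L(a)-d\big)\ge0.
\end{equation}

\begin{lemma}\label{lem: step}
Let $U$ be a linear code over $\Z_p$ of dimension $r\ge1$ with $d_L(U)\ge d$. Then $U$ has a subcode $W$, of some codimension $j\ge1$, with
\[
\ex(U)-\ex(W)\ge c_0\,j^3\,\delta(z_{r-1})/\mu.
\]
\end{lemma}

\begin{proof}
Let $D$ be the maximum of $\nu(\ex(U)-\ex(W))/j^3$ over all proper subcodes $W$, where $j$ is the codimension of $W$. The choice $W=0$ shows that $D\ge0$. Write $z=z_{r-1}$. As $\nu<\mu$, it suffices to prove that $\delta(z)=O(D)$.

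For a point $\ell$ of $U$ put
\[
s(\ell)=p^{-r}\sum_{a\in\ell\setminus\{0\}}\big(w_L(a)-d\big).
\]
By (\ref{eq: excess}), $p^js(W)=\nu\ex(W)$ for every subcode $W$ of codimension $j$. So Lemma \ref{lem: heavy} applies, and provides a set $Z$.

\emph{Choosing a functional.} For a linear functional $y:U\to\Z_p$ and $u\in\Z_p$, put
\[
X_\ell(u)=p^{1-r}\sum_{\substack{a\in\ell\setminus\{0\}\\ y(a)=u}}\big(w_L(a)-d\big).
\]
These numbers are nonnegative, and $\sum_uX_\ell(u)=ps(\ell)$. Set
\[
H(u)=\sum_{\ell\in Z}X_\ell(u),\qquad L(u)=\sum_{\ell\notin Z}\big(X_\ell(u)-s(\ell)\big),\qquad\lambda=\max_u|L(u)|.
\]
Let $y$ be uniformly random. For fixed $u$, the variables $X_\ell(u)$ are pairwise independent, with mean $s(\ell)$ and variance at most $ps(\ell)^2$. Hence
\[
\E H(0)\le C_1D,\qquad\E\lambda^2\le\sum_u\E L(u)^2\le p^2\sum_{\ell\notin Z}s(\ell)^2\le(C_1D)^2.
\]
Since $y\ne0$ with probability more than $2/3$, we may fix $y\ne0$ with
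\begin{equation}\label{eq: good y}
H(0)+\lambda\le3C_1D.
\end{equation}

\emph{The code of dimension one.} Regard the coordinates of $U$ as functionals. Let $v_1y,\dots,v_my$ be those that are nonzero multiples of $y$, where possibly $m=0$, and put $v=(v_1,\dots,v_m)$. Every other nonzero coordinate is uniformly distributed on each coset of $\ker y$. The mean of $w_L(a)-d$ on the coset $y(a)=u$ is therefore
\[
w_L(uv)+\nu(|\supp U|-m)-d.
\]
This mean equals $\sum_\ell X_\ell(u)$ if $u\ne0$. If $u=0$, the zero word contributes an extra $-d/p^{r-1}=-\mu z$. Subtracting the two cases gives
\[
w_L(uv)=\mu z+H(u)-H(0)+L(u)-L(0)\qquad(u\ne0).
\]
As $H(u)\ge0$, (\ref{eq: good y}) shows that each of these weights is at least $\mu z-6C_1D$. Their mean is $\mu m$, and the mean of $H(u)$ over $u\ne0$ is at most $\frac{p}{p-1}C_1D\le2C_1D$. Consequently
\[
\mu z-6C_1D\le\Phi(m,1,p)\le\mu m\le\mu z+8C_1D.
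\]
Thus $\delta(m)\le14C_1D$ and $\mu|m-z|\le8C_1D$. By (\ref{eq: Lipschitz}), $\delta(z)\le22C_1D$.
\end{proof}

\begin{theorem}\label{thm: prime}
If $\C$ is a linear $[n,k]_p$ code with $d_L(\C)\ge d>0$, and $z_i=d/(\mu p^i)$, then
\begin{align}
n&\ge\sum_{i=0}^{k-1}\left(z_i+\frac{c_1\delta(z_i)}{\mu}\right),\label{eq: real}\\
n&\ge\sum_{i=0}^{k-1}\left(\lceil z_i\rceil+\left\lfloor\frac{c_1\delta(z_i)}{\mu}\right\rfloor\right).\label{eq: integer}
\end{align}
\end{theorem}

\begin{proof}
Take $c_1=c_0/5$. For (\ref{eq: real}), put $\rho_i=0$ and $\phi_i=c_1\delta(z_i)/\mu$. For (\ref{eq: integer}), put $\rho_i=\lceil z_i\rceil-z_i$ and $\phi_i=\lfloor c_1\delta(z_i)/\mu\rfloor$. In both cases, if $\phi_i>0$ then $\rho_l\le\phi_i$ for every $l$. We must show that $\ex(\C)\ge\sum_i(\rho_i+\phi_i)$.

Call $i$ \emph{dominant} if $\phi_i>0$ and $\phi_{i-l}\le4l^2\phi_i$ for all $1\le l\le i$. Any other index satisfies $\phi_i\le\sum_{l=1}^i\phi_{i-l}/(4l^2)$. So the other indices carry at most a fraction $\pi^2/24<\frac12$ of $\sum_i\phi_i$. Put $\psi_i=2\phi_i$ if $i$ is dominant, and $\psi_i=0$ otherwise. Then $\sum_i\psi_i\ge\sum_i\phi_i$, and it is enough to prove that every subcode $U$ of dimension $r$ satisfies
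\[
\ex(U)\ge\sum_{i<r}(\rho_i+\psi_i).
\]
We use induction on $r$, the case $r=0$ being trivial.

Suppose first that $r-1$ is not dominant. By (\ref{eq: excess}), $|\supp U|\ge\sum_{i<r}z_i=\theta_rz_{r-1}$. The nonzero functionals on $U$ fall into $\theta_r$ proportionality classes, so some class contains at least $\lceil z_{r-1}\rceil$ coordinates. Their common kernel $W$ has dimension $r-1$, and
\[
\ex(U)-\ex(W)\ge\lceil z_{r-1}\rceil-z_{r-1}\ge\rho_{r-1}+\psi_{r-1}.
\]

If $r-1$ is dominant, take $W$ and $j$ from Lemma \ref{lem: step}. Then
\[
\sum_{i=r-j}^{r-1}(\rho_i+\psi_i)\le\Big(j+2+8\sum_{l=1}^{j-1}l^2\Big)\phi_{r-1}\le5j^3\phi_{r-1}\le\ex(U)-\ex(W).
\]
In either case the induction hypothesis for $W$ completes the proof.
\end{proof}

\begin{corollary}\label{cor: n form}
For $n\ge k\ge1$,
\[
\Delta(n,k)\ge c\sum_{i=0}^{k-1}\delta\!\left(\frac{np^i}{\theta_k}\right),\qquad\text{where } c=\frac{c_1}{2+2c_1}.
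\]
\end{corollary}

\begin{proof}
Write $\Delta=\Delta(n,k)$ and take $d=\Phi(n,k,p)=P(n,k)-\Delta$. Then
\[
n-\sum_{i<k}z_i=\frac{\theta_k\Delta}{\mu p^{k-1}}\le\frac{2\Delta}{\mu},
\]
so (\ref{eq: real}) gives $\sum_i\delta(z_i)\le2\Delta/c_1$. Also $np^{k-1-i}/\theta_k=z_i+\Delta/(\mu p^i)$. By (\ref{eq: Lipschitz}), the sum in the statement is at most $2\Delta/c_1+2\Delta$.
\end{proof}

For the converse we place one code of dimension one on each step of a flag of subspaces. This adapts the constructions of Solomon and Stiffler \cite{SS} and Baumert and McEliece \cite{BM}, with general codes of dimension one taking the place of repetition codes.

\begin{theorem}\label{thm: construction}
Let $M\ge1$, and suppose that $\delta(m)\le g$ for all integers $m\ge M$. If $n\ge\theta_k\big(M+pk(1+g/\mu)\big)$, then
\[
\Delta(n,k)\le k(g+\mu).
\]
\end{theorem}

\begin{proof}
Put $x=(\mu n-k(g+\mu))/\theta_k$. For $i=k-1,k-2,\dots,0$ in turn, define
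\[
x_i=x-(p-1)\sum_{l>i}\varepsilon_l,\qquad m_i=\left\lceil\frac{x_i+g}{\mu}\right\rceil,\qquad\varepsilon_i=\mu m_i-x_i.
\]
Then $g\le\varepsilon_i<g+\mu$, so $x_i\ge\mu n/\theta_k-pk(g+\mu)\ge\mu M$. Hence $m_i\ge M$, and there is $v^{(i)}\in\Z_p^{m_i}$ with $w_L(uv^{(i)})\ge\mu m_i-g\ge x_i$ for all $u\ne0$.

Form a matrix with $k$ rows as follows. For each $i$ and each entry $b$ of $v^{(i)}$, take the $p^i$ columns
\[
(y_0,\dots,y_{i-1},b,0,\dots,0)^T,\qquad y_0,\dots,y_{i-1}\in\Z_p,
\]
and say that they have level $i$. Consider a message $(a_0,\dots,a_{k-1})$ whose first nonzero entry is $a_i$. The levels below $i$ contribute nothing to its Lee weight. Level $i$ contributes at least $p^ix_i$, and each level $l>i$ contributes exactly $\nu p^lm_l$. So the weight is at least
\[
d_i=p^ix_i+\nu\sum_{l>i}p^lm_l.
\]
Now $d_{i-1}-d_i=p^{i-1}(p-1)(\mu m_i-x_i-\varepsilon_i)=0$, so every $d_i$ equals $d_{k-1}=p^{k-1}x>0$. The matrix therefore generates a code of dimension $k$ and minimum Lee distance at least
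\[
p^{k-1}x\ge P(n,k)-k(g+\mu).
\]
Its length $n'$ satisfies
\[
\mu n'=\sum_ip^i(x_i+\varepsilon_i)=\theta_kx+\sum_i\varepsilon_i\le\mu n.
\]
Appending $n-n'$ zero coordinates completes the proof.
\end{proof}

\subsection{Bounds for Linear Codes Over $\Z_q$, $q=p^t$}

The inequality of \cite[Lemma 24]{Ald} is in fact an equality.

\begin{lemma}\label{lem: lift}
$\Phi(n,K,p^t)=p^{t-1}\Phi(n,K,p)$.
\end{lemma}

\begin{proof}
Multiplication by $p^{t-1}$ identifies $\Z_p^n$ with $p^{t-1}\Z_q^n$, and multiplies Lee weights by $p^{t-1}$. It takes a code of dimension $K$ to a code of rank $K$. Conversely, a code of rank $K$ meets $p^{t-1}\Z_q^n$ in the image of a code of dimension $K$.
\end{proof}

We can now collect the main result.

\begin{theorem}\label{thm: main}
There are absolute constants $c,C>0$ such that the following hold for every prime $p\ge5$, every $t\ge1$, and all $n\ge K\ge1$.
\begin{enumerate}
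\item If $\Phi(n,K,p^t)\ge p^{t-1}d>0$ and $z_i=d/(\mu p^i)$, then
\begin{equation}\tag{I}\label{eq: I}
n\ge\sum_{i=0}^{K-1}\left(\lceil z_i\rceil+\left\lfloor\frac{c\,\delta(z_i)}{\mu}\right\rfloor\right).
\end{equation}
\item With $S(n,K)=\sum_{i=0}^{K-1}\delta(np^i/\theta_K)$,
\begin{equation}\tag{II}\label{eq: II}
\Phi(n,K,p^t)\le p^{t-1}\big(P(n,K)-c\,S(n,K)\big).
\end{equation}
\item Let $n$ run through any $N_K$ consecutive lengths. The mean of $S(n,K)$ is at least $KG_p/2$. For each $\varepsilon>0$, we have $S(n,K)\ge\varepsilon KG_p/4$ except for a proportion at most $4(\varepsilon+\mu/G_p)$ of these lengths.
\item If $n$ is sufficiently large in terms of $K$ and $p$, then
\begin{equation}\tag{III}\label{eq: III}
\Phi(n,K,p^t)\ge p^{t-1}\big(P(n,K)-K(G_p+\mu)\big).
\end{equation}
If $n\ge CKp^K(\log p)^3$, then
\begin{equation}\tag{IV}\label{eq: IV}
\Phi(n,K,p^t)\ge p^{t-1}\big(P(n,K)-CKp(\log p)^3\big).
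\end{equation}
\end{enumerate}
In particular, over any $N_K$ consecutive and sufficiently large lengths, both the mean and the maximum of $p^{t-1}P(n,K)-\Phi(n,K,p^t)$ are within absolute constant factors of $Kp^{t-1}G_p$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem: lift} we may take $t=1$. Part 1 follows from (\ref{eq: integer}), as $c\le c_1$, and part 2 is Corollary \ref{cor: n form}.

For part 3, extend $\delta^*$ by linear interpolation to a function of period $h$, so that $\delta\ge\delta^*$ on $[0,\infty)$. Since $p$ is prime to $N_K=h\theta_K$, for each $i$ the number $np^i/\theta_K$ runs once through the multiples of $1/\theta_K$ modulo $h$. By piecewise linearity, the mean of $\delta^*$ on these points is its mean on $\Z_h$. Lemma \ref{lem: typical} now gives the first claim.

Moreover, $[np^i/\theta_K]$ is uniformly distributed modulo $h$. By Lemma \ref{lem: typical} and Markov's inequality, the lengths for which $\delta^*([np^i/\theta_K])\le\varepsilon G_p$ for at least half of the indices $i$ have proportion at most $4(\varepsilon+\mu/G_p)$. At any other length, at least $K/2$ terms of $S(n,K)$ are at least $\varepsilon G_p/2$.

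For (\ref{eq: III}), apply Theorem \ref{thm: construction} with $g=G_p$ and $M$ large. For (\ref{eq: IV}), apply it with $g=\mu R/2$ and $M=Rh$, where $R$ is as in Lemma \ref{lem: rank one upper}. The last sentence follows from parts 2--4, because $\mu=O(G_p)$ by Corollary \ref{cor: Gp}.
\end{proof}

\section{Some Contextual Comparisons}

Discarding the floor terms from (\ref{eq: I}) leaves Corollary \ref{cor: Griesmer}. So (\ref{eq: I}) implies (\ref{eq: A}) for all $n\ge K\ge2$ and $p\ge5$. To measure the gain, we first bound how far the established results can fall below the Plotkin bound.

\begin{lemma}\label{lem: old}
For $K\ge2$, each of the upper bounds (\ref{eq: A}), (\ref{eq: B}), (\ref{eq: C}) and Corollary \ref{cor: Griesmer} is, wherever it applies, at least $p^{t-1}(P(n,K)-K\mu)$.
\end{lemma}

\begin{proof}
The maximality of $d_G$ gives $(d_G+1)\theta_K/p^{K-1}+K-1\ge n+1$, whence $\mu d_G\ge P(n,K)-(K-1)\mu$. This settles Corollary \ref{cor: Griesmer}, and hence (\ref{eq: A}). For the others, use $P(n,K)\le P(n,2)=np/4$. For (\ref{eq: B}) we have $\mu n=np/4+n/4$ with $n>4$. For (\ref{eq: C}) we have $\nu n=np/4-n/(4p)$ with $n/(4p)\le\mu$.
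\end{proof}

\begin{corollary}\label{cor: strict}
Let $K\ge2$ and $p\to\infty$. For all but a proportion $o(1)$ of any $N_K$ consecutive lengths, uniformly in $K$,
\[
c\,S(n,K)>K\mu(\log p)^{1/5}.
\]
At these lengths (\ref{eq: II}) is strictly stronger than Theorem \ref{thm: Plotkin}, Corollary \ref{cor: Griesmer}, and each of (\ref{eq: A}), (\ref{eq: B}), (\ref{eq: C}) that applies.
\end{corollary}

\begin{proof}
In part 3 of Theorem \ref{thm: main}, take $\varepsilon=5\mu(\log p)^{1/5}/(cG_p)$. Both $\varepsilon$ and $\mu/G_p$ tend to zero, by Corollary \ref{cor: Gp} with $1/5<\gamma<1/4$. Now use Lemma \ref{lem: old}.
\end{proof}

Table \ref{tab: compare} summarizes the position for long codes.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|}
\hline
\textbf{Bound} & \textbf{Mean defect certified}\\
\hline
Theorem \ref{thm: Plotkin} & $0$\\
Theorem \ref{thm: Alderson} and Corollary \ref{cor: Griesmer} & at most $K\mu$\\
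Theorem \ref{thm: main} (\ref{eq: II}) & at least $cKG_p/2$\\
Any valid upper bound & at most $K(G_p+\mu)$\\
\hline
\end{tabular}
\caption{Lower bounds on $\Delta(n,K)$ for $K\ge2$, averaged over $N_K$ consecutive and sufficiently large lengths. The ratio $G_p/\mu$ tends to infinity with $p$.}
\label{tab: compare}
\end{table}

There is also an unbounded gain for each fixed prime.

\begin{example}
Let $K\ge3$ and $n=m\theta_K$, where $h\nmid m$. Here $d_G=mp^{K-1}\le n-K$, so none of (\ref{eq: A}), (\ref{eq: B}) and Corollary \ref{cor: Griesmer} falls below $p^{t-1}\lfloor P(n,K)\rfloor$. On the other hand, $np^i/\theta_K=mp^i\equiv m\pmod h$ for every $i$. By (\ref{eq: II}) and Lemma \ref{lem: rank one lower}, $\Phi(n,K,p^t)$ lies below $p^{t-1}P(n,K)$ by at least a positive absolute constant times $Kp^t$.
\end{example}

Alderson asked whether infinite families of MLDR codes attain his bounds when $p>3$. In rank two, the known constant weight codes \cite{Wood} attain (\ref{eq: A}), but (\ref{eq: II}) shows that such lengths are exceptional.

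\begin{corollary}
Let $K=2$. Equality holds in (\ref{eq: A}) whenever $(p^2-1)/2$ divides $n$. The lengths at which equality holds lie in a number of residue classes modulo $(p^2-1)/2$ that is bounded by an absolute constant.
\end{corollary}

\begin{proof}
If $N_2\mid n$, take as columns one vector from each pair $\pm x$ of nonzero vectors in $\Z_p^2$, each repeated $n/N_2$ times. All nonzero words have the same Lee weight, which must be $P(n,2)=np/4$. Since $p+1$ divides $n$, this is the value of (\ref{eq: A}) for $t=1$. Lemma \ref{lem: lift} covers all $t$.

Conversely, equality forces $\Delta(n,2)\le2\mu$, by Lemma \ref{lem: old}. By (\ref{eq: II}) and Lemma \ref{lem: rank one lower}, both $n/(p+1)$ and $np/(p+1)$ are then within $O(1)$ of a multiple of $h$, and so is their sum $n$. The first condition confines $n$ modulo $N_2$ to an interval of length $O(h)$. Such an interval contains only $O(1)$ integers that are within $O(1)$ of a multiple of $h$.
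\end{proof}

These comparisons have limits. The constant $c$ is effective, but it is small and we have not optimized it. We claim no improvement for the small parameters tabulated in \cite{Ald}, where (\ref{eq: B}), (\ref{eq: C}), or computed bounds such as those of \cite{Pol} may be stronger. Nor do we claim that (\ref{eq: II}) has the right order for short codes.

\section{Conclusion and Questions}

For primes $p\ge5$, we have bounded the Plotkin defect of an MLDR code of rank $K$ from below by a constant times a sum of $K$ defects in rank one. For long codes this determines the mean defect and the largest defect up to absolute constant factors, in terms of the single quantity $G_p$. For $p=2,3$ the Lee and Hamming metrics on $\Z_p$ agree, and the proof of Lemma \ref{lem: lift} reduces the problem to the classical one.

Two questions remain. First, what is the order of $G_p$? Corollary \ref{cor: Gp} leaves the exponent of $\log p$ between $1/4$ and $3$, and any improvement of Theorem \ref{thm: Sanders} for groups of prime order would carry over to every rank. Second, at which individual large lengths is $\Delta(n,K)$ within a constant factor of $S(n,K)$? Theorem \ref{thm: main} establishes this on average, and for most lengths when $p$ is large, but not for each length.

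\end{document}
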